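# The Complexity of Cheapest Tickets without the No-stopover and No-elongation Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a distance tariff, one shortest path computation finds a cheapest ticket if passengers gain nothing from splitting a journey (no-stopover property) or from paying for a longer one (no-elongation property). We show that these two fairness conditions also mark where the problem becomes hard.

Fix a piecewise affine price function with rational data, a positive minimum fare and no constant piece. If the no-elongation property fails, finding a cheapest ticket is NP-hard. If only the no-stopover property fails, finding the cheapest tickets from one station to all others is equivalent, under near-linear reductions, to finding the distances of $n$ given pairs in a graph with $n$ nodes. Under the $k$-cycle hypothesis, this takes essentially quadratic time. We also locate both boundaries for piecewise polynomial price functions, which may have constant pieces. For a single destination, we give a sufficient condition for quadratic hardness, which is also necessary if the function is increasing and has no affine piece.

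Finally, for combinations of increasing distance tariffs and basic zone tariffs with positive prices, we approximate cheapest tickets within a factor $1+\varepsilon$ in time nearly linear in the size of the network and linear in $1/\varepsilon$. The exponent of $1/\varepsilon$ is optimal under the same hypothesis.

## 1 Introduction

A passenger does not have to buy the ticket that was made for her journey. She may buy several tickets for consecutive parts of it, or pay for a longer journey and leave early. Schöbel and Urban [SU22] formalized this choice as the *cheapest ticket problem* and asked when shortest path techniques solve it. They identified two properties of a fare structure:

- **No-stopover property:** Splitting a journey never lowers its price.
- **No-elongation property:** Extending a journey never lowers its price.

If both hold, a single ticket for a suitable path is optimal. In a distance tariff, where a path of length $l$ costs $P(l)$, this path is a shortest path. Real tariffs do not always have these properties, and even the combination of two tariffs that have both can reward splitting [SU22].

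This paper determines what happens when the properties fail. Let $P$ be a fixed piecewise affine function with rational data, a positive minimum fare and no constant piece. Consider the task of pricing all journeys from one origin, which is what a run of Dijkstra's algorithm delivers in the well-behaved case. There are exactly three possibilities (Corollary 21):

1. Both properties hold, and one shortest path computation suffices.
2. Only the no-stopover property fails. Then the task is equivalent to computing the distances of $n$ given pairs of nodes.
3. The no-elongation property fails. Then the task is NP-hard.

Thus a single violation, however small, changes the complexity. The equivalence in the second case is unconditional. Under the $k$-cycle hypothesis, it excludes running time $O(m^{2-\delta})$ on networks with $m$ edges.

For piecewise polynomial functions, possibly with constant pieces, we give the exact criteria in Table 1. The second boundary moves if only one destination is of interest. There our classification is complete for functions without affine pieces, and partial otherwise.

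On the positive side, we present a sweep over price levels that finds almost cheapest tickets in near-linear time. It needs no subadditivity and also handles combined fare structures.

**Table 1:** Results for a fixed price function that is admissible in the sense of Definition 2.

| Price function | Cheapest tickets from one origin | Reference |
|---|---|---|
| has a sharp dip (Definition 6) | NP-hard, even for one destination | Theorem 7 |
| has no sharp dip | polynomial | Theorem 8 |
| increasing, and every profitable split into two parts has both parts in constant pieces | $\tilde O(m)$ | Theorem 20 |
| increasing, otherwise | at least as hard as $n$ pair distances, and equivalent if piecewise affine | Theorem 20 |
| increasing, factor $1+\varepsilon$ allowed | $\tilde O(m/\varepsilon)$ | Theorem 10 |

Routing with fares has been studied for railways in [MS05] and in a general framework of ticket transitions in [ELB22]. The design of tariffs that have both properties is the subject of [SU25]. Li [Li26] computes split tickets with a label-setting method that tries every station as the end of the next ticket. Algorithms for the related gas station problem likewise work with distances between all pairs of stations [KMM11]. For routing costs with an interior global minimum, NP-hardness was shown in [NBK06]. Theorem 7 is of the same kind, and Theorem 8 shows that its condition is exact.

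Our benchmark is the $n$-pairs shortest paths problem [DJVW22]. Separating many distance queries by graded offsets is a known device in lower bounds for dynamic shortest paths [RZ11, PVW20]. Here the offsets must be produced by an arbitrary given tariff. Our algorithm uses buckets and rounding in the tradition of [Dia69, Has92].

Section 2 fixes the model. Section 3 treats tariffs without the no-elongation property. Section 4 develops the algorithm, and Section 5 treats tariffs without the no-stopover property. Section 6 concludes.

## 2 Tickets, Price Functions and Reductions

A *public transport network* (PTN) is a simple connected undirected graph $(V,E)$ with $n$ stations, $m$ edges and positive edge lengths $l(e)$. Paths may repeat stations and edges. We write $l(W)$ for the length of a path and $d(u,v)$ for the distance of two stations. Edge lengths are multiples of $1/U$ and at most $U$, for an integer $U$. The notation $\tilde O$ hides factors polynomial in $\log(nU)$.

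The following notions are those of [SU22].

**Definition 1.** A *fare structure* $p$ assigns a price to every path. A *ticket* for a path $W$ is a sequence of paths $(H_1,\dots,H_t)$ such that $W$ is a concatenation $W_1+\dots+W_t$ with $W_k$ a subpath of $H_k$. Its price is $\sum_k p(H_k)$. For $x\ne y$, let $C(x,y)$ be the lowest price of a ticket for an $x$-$y$-path. The *distance tariff* with price function $P$ is given by $p(W)=P(l(W))$.

Paths without edges are never needed, so we regard $P$ as a function on $(0,\infty)$. "Increasing" is meant in the weak sense. By [SU22, Section 3], the tariff has the no-elongation property on all PTNs if and only if $P$ is increasing. It has the no-stopover property on all PTNs if and only if $P$ is subadditive.

**Definition 2.** A price function $P$ is *admissible* if the following hold.

- Finitely many rational *breakpoints* divide $(0,\infty)$ into intervals, called *pieces*. Inside each piece, $P$ is a polynomial with rational coefficients.
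- At a breakpoint, $P$ equals the smaller of its one-sided limits.
- The *minimum fare* $p_0:=\inf P$ is positive.

An admissible function is lower semicontinuous. By adding a breakpoint, we assume that it is increasing on its last piece. If $P$ is increasing everywhere, it is left-continuous, and we count each breakpoint as part of the piece to its left.

For fixed $P$, the problem $\mathrm{CT}(P)$ asks for $C(x,y)$, given a PTN and two stations. The problem $\mathrm{CT}^*(P)$ asks for $C(x,v)$ for all $v\neq x$. Constants may depend on $P$.

**Lemma 3.** Let $P$ be admissible, and let $Q(u,v)$ be the lowest price of a path that visits $u$ and $v$. Then $C(x,y)$ is the minimum of $\sum_k Q(z_{k-1},z_k)$ over all sequences $x=z_0,\dots,z_t=y$ in which consecutive stations differ. If $P$ is increasing, then $Q(u,v)=P(d(u,v))$.

*Proof.* The minimum defining $Q$ exists because only finitely many paths have length below any bound and $P$ is eventually increasing. The ends of the parts $W_k$ of a ticket form a sequence as required, after repetitions are deleted. Conversely, if a path visits $z_{k-1}$ and $z_k$, then it or its reverse has a subpath from $z_{k-1}$ to $z_k$. The last claim is immediate. ∎

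We call the pairs $(z_{k-1},z_k)$ *legs*. For increasing $P$, Lemma 3 solves $\mathrm{CT}^*(P)$ in time $\tilde O(mn)$ by computing all distances. To decide whether so much work is necessary, we use the following benchmark.

**Definition 4.** An instance of *Pair Distances* (PD) is a connected undirected graph with $n$ nodes and integer edge lengths in $[1,U]$, together with $n$ pairs of nodes. The task is to compute the distance of every pair. The problem MinPD asks only for the smallest of these distances.

We write $A\preceq B$ if $A$ can be solved in time $\tilde O(m)$ plus calls to $B$ on graphs with $\tilde O(n)$ nodes and $\tilde O(m)$ edges in total, where the parameter $U$ of each call is polynomial in $nU$. Such a reduction transfers every running time $\tilde O(m+n^\alpha m^{\alpha'})$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\ge1$. Two problems are *equivalent* if each reduces to the other.

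The *$k$-cycle hypothesis* [AHR+19] states that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle in a graph with $m$ arcs in time $O(m^{2-\delta})$. The next observation is standard.

**Lemma 5.** Under the $k$-cycle hypothesis, neither MinPD nor PD can be solved in time $\tilde O(m^{2-\delta})$ for any $\delta>0$.

*Proof.* Color the nodes randomly with $0,\dots,k-1$ and keep the arcs from color $i$ to color $i+1 \bmod k$. A given $k$-cycle survives with constant probability [AYZ95]. Split each node of color $0$ into a copy with the outgoing arcs and a copy with the incoming arcs, and make these copies a pair. Forget the directions and use unit lengths. Join an extra node to all nodes by edges of length $k+1$. Then some pair has distance at most $k$ if and only if a $k$-cycle survived. ∎

## 3 Distance Tariffs without the No-elongation Property

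If $P$ is not increasing, a passenger may want a ticket of a particular length. The complexity depends on whether she has to hit a single point or an interval.

**Definition 6.** An admissible function $P$ has a *sharp dip* if, for some $l_0>0$, the set of minimizers of $P$ on $[l_0,\infty)$ is finite and does not contain $l_0$.

An increasing function has no sharp dip. A function without constant pieces takes every value only finitely often. Hence it has a sharp dip if and only if it is not increasing.

**Theorem 7.** If $P$ is admissible and has a sharp dip, then $\mathrm{CT}(P)$ is NP-hard, even on stars.

*Proof.* We reduce from Subset Sum with positive integers $a_1,\dots,a_k$ and target $A\le\sum_i a_i$. Choose an even integer $M>k(2\sum_i a_i+1)$. For $i\in\{1,\dots,k\}$ and $\chi\in\{0,1\}$, put
$$w_{i,\chi}=M^{k+1}+M^i+2\chi a_i+1,\qquad N=kM^{k+1}+\sum_{i=1}^kM^i+2A+k .$$
All $w_{i,\chi}$ are odd. Suppose that $N$ is a sum of these numbers, with repetitions allowed. There are at most $k$ summands, since $N<(k+1)M^{k+1}$. So no carries occur in base $M$, and each index $i$ is used exactly once. It follows that such a representation exists if and only if the Subset Sum instance is solvable.

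Let $\beta$ be the largest minimizer in Definition 6. Fix a rational $l_1\in(3\beta/4,\beta)$ such that $\beta$ is the only minimizer on $[l_1,\infty)$, and let $\sigma_0=(\beta-l_1)/(4N)$. We need a rational $\beta'$ with $|\beta'-\beta|<\sigma_0/2$ and
$$P(\beta')<P(l)\quad\text{for all } l\ge l_1 \text{ with } |l-\beta|\ge\sigma_0/2. \tag{1}$$
If $\beta$ is rational, take $\beta'=\beta$. Otherwise $\beta$ is a fixed algebraic number inside a nonconstant piece. Near $\beta$, the difference $P(l)-P(\beta)$ then lies between positive multiples of a fixed power of $|l-\beta|$. On the rest of $[l_1,\infty)$, it is bounded away from zero. Thus polynomially many digits of $\beta$ give a suitable $\beta'$.

Let $\sigma=(\beta'-l_1)/(2N)\ge\sigma_0$. The PTN is a star with center $y$. It has a leaf $x$ at distance $l_1$ and one leaf at distance $\sigma w_{i,\chi}$ for each $(i,\chi)$.

If $N$ has a representation, go from $x$ to $y$ and make one round trip for each summand. This path has length $\beta'$, so $C(x,y)\le P(\beta')$.

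Conversely, suppose that a ticket costs at most $P(\beta')$. One of its paths $H$ contains the edge $\{x,y\}$. By (1), we have $|l(H)-\beta|<\sigma_0/2$. Hence $l(H)<2l_1$ and $|l(H)-\beta'|<\sigma$. So $H$ uses $\{x,y\}$ exactly once, and the rest of $H$ has length exactly $2N\sigma$. This rest consists of round trips from $y$ and at most one single edge. A single edge is excluded by parity, so the round trips represent $N$. ∎

**Theorem 8.** If $P$ is admissible and has no sharp dip, then $\mathrm{CT}^*(P)$ can be solved in polynomial time.

*Proof.* By Lemma 3, it suffices to compute $Q(u,v)$. Choose $\eta>0$ such that every piece is longer than $2\eta$, and an integer $k$ such that $k\eta$ exceeds all breakpoints. Call an edge *short* if its length is at most $\eta$. We find a cheapest path through $u$ and $v$ in each of three classes.

*Paths with fewer than $k$ edges.* These can be enumerated.

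*Paths with at least $k$ edges, none of them short.* Their lengths lie in the last piece, so a shortest one is cheapest. Dijkstra's algorithm finds it if the state records which of $u,v$ have been visited and the number of edges up to $k$.

*Paths that use a given short edge $e$.* Compute in the same way a shortest such path $H$, and let $l=l(H)$. Every path in the class costs at least $\hat P:=\min_{l'\ge l}P(l')$. If $P(l)=\hat P$, then $H$ is cheapest. Otherwise there are infinitely many minimizers on $[l,\infty)$, because $P$ has no sharp dip. Hence $P=\hat P$ on the interior of a whole piece to the right of $l$. Each round trip over $e$ inserted into $H$ adds at most $2\eta$ to its length. A suitable number of round trips therefore gives a path of price $\hat P$. ∎

## 4 A Price Sweep for Increasing and Combined Fare Structures

In this section, the price functions may be part of the input. We consider fare structures
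$$p(W)=\min_{j=1,\dots,g}P_j(l_j(W)). \tag{2}$$
Each $l_j$ is a sum of nonnegative edge weights, again multiples of $1/U$ and at most $U$. Each $P_j$ is increasing. Up to the total weight $L_j$ of all edges, its values lie in $[p_0,p_1]\cup\{\infty\}$, where $p_0>0$. An arithmetic operation or an evaluation of $P_j$ counts as one step. For an admissible increasing function, we put $P(0)=p_0$ in this section.

In the terminology of [SU22], formula (2) covers all combinations of flat tariffs, increasing distance tariffs, increasing basic zone tariffs and short-distance tariffs with one finite bound, provided that prices are at least $p_0$. For a zone tariff, $l_j$ counts the zone borders. As in Lemma 3, some cheapest ticket consists of simple paths that are traveled in full.

A *band* is a pair $(j,q)$ with $q\in\{p_0,2p_0,4p_0,\dots\}$ and $q\le p_1$. It is responsible for the paths that cost between $q$ and $2q$ in tariff $j$. There are $K=g(1+\lfloor\log_2(p_1/p_0)\rfloor)$ bands. In this section, $\tilde O$ also hides factors $\log K$.

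Within a band, the algorithm treats together all stations whose labels lie in a window of width $q$. Stations with smaller labels can be ignored, because a new ticket could be bought there. This keeps each search local.

**Algorithm 1: Price sweep.**

*Input:* a fare structure (2), an origin $x$, and $\varepsilon\in[0,1]$.
*Output:* labels $D(v)$ for all $v\in V$.

1. Set $D(x):=0$ and $D(v):=\infty$ for $v\ne x$. Put $x$ into a priority queue with key $0$.
2. While the queue is nonempty, remove an element with smallest key and apply Step 3 or Step 4.
3. If the element is a station $u$, do the following for every band $(j,q)$. Let $i:=\lfloor D(u)/q\rfloor+1$ and add $u$ to the set $S(j,q,i)$. Insert the *event* $(j,q,i)$ with key $iq$, unless it is already in the queue.
4. If the element is an event $(j,q,i)$, let $S:=S(j,q,i)$ and proceed as follows.
   - Let $V'$ be the set of stations reachable from $S$ by a path that costs at most $2q$ in tariff $j$ and avoids all stations with label below $(i-1)q$. Let $d'$ be the $l_j$-distance in the subgraph induced by $V'$.
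   - For each $v\in V'$, compute a value $F(v)\in[f(v),f(v)+\varepsilon q]$, where
   $$f(v):=\min_{u\in S,\ d'(u,v)<\infty}\ \Big(D(u)+\max\{q,\,P_j(d'(u,v))\}\Big).$$
   - If $F(v)<D(v)$, set $D(v):=F(v)$ and give $v$ this key in the queue.

**Lemma 9.** Algorithm 1 ends with $C(x,v)\le D(v)\le(1+\varepsilon)C(x,v)$ for all $v\ne x$. For each band, every station belongs to at most four of the sets $V'$.

*Proof.* At an event $(j,q,i)$, the labels in $S$ lie in $[(i-1)q,iq)$. Hence
$$iq\le f(v)<(i+2)q\qquad\text{for all }v\in V'. \tag{3}$$
So the removed keys never decrease, and the label of a removed station is final. When the event is processed, all stations with final label below $iq$ have been removed. The sets $S$ and $V'$ are therefore the same as if they were defined with the final labels. A station in $V'$ has its final label in $[(i-1)q,(i+3)q)$, which proves the second claim.

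By induction over the events, every finite label is at least the price of some ticket. For the upper bound, we show that
$$D(v)\le D(u)+(1+\varepsilon)P_j(l_j(W)) \tag{4}$$
for every $j$ and every simple $u$-$v$-path $W$. We may assume that the right side is finite, and we use induction on the number of edges of $W$. A path without edges is trivial.

Suppose that some station $w$ on $W$ has $D(w)<D(u)$. Then (4) follows from the induction hypothesis for the subpath from $w$ to $v$, since $P_j$ is increasing.

Otherwise, choose the band with $q\le P_j(l_j(W))<2q$ and the event with $u\in S(j,q,i)$. All labels on $W$ are at least $(i-1)q$, so $W$ lies in $V'$. Thus $F(v)\le D(u)+P_j(l_j(W))+\varepsilon q$, which gives (4).

Adding (4) over the paths of a cheapest ticket completes the proof. ∎

**Theorem 10.** Let a fare structure (2) and an origin $x$ be given.

- For $0<\varepsilon\le1$, all prices $C(x,v)$ can be approximated within a factor $1+\varepsilon$ in $\tilde O(Km/\varepsilon)$ steps.
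- If all finite prices are integers, all $C(x,v)$ can be computed exactly in $\tilde O(g\,p_1m)$ steps.

For a fixed admissible increasing function, the first bound is $\tilde O(m/\varepsilon)$.

*Proof.* Consider an event $(j,q,i)$, and let $m'$ be the sum of the degrees of the stations in $V'$. A truncated run of Dijkstra's algorithm from $S$ finds $V'$ in time $\tilde O(m')$.

Let $R(\tau)$ be the largest multiple of $1/U$ in $[0,L_j]$ whose price is at most $\tau$, or $-\infty$ if there is none. It can be found by binary search. We have $f(v)\le\tau$ if and only if
$$d'(u,v)\le R(\tau-D(u))\quad\text{for some }u\in S\text{ with }D(u)\le\tau-q. \tag{5}$$
For fixed $\tau$, one run of Dijkstra's algorithm with initial labels $-R(\tau-D(u))$ tests (5) for all $v\in V'$.

For the first claim, test $\tau=iq+k\varepsilon q$ for $k=0,\dots,\lceil2/\varepsilon\rceil$. Let $F(v)$ be the first value that passes, which exists by (3). By Lemma 9, the numbers $m'$ add up to $O(m)$ in each band.

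For the second claim, take $p_0=1$ and $\varepsilon=0$. All labels are then integers, so it suffices to test the $2q$ integers allowed by (3). For each tariff, the values $q$ add up to at most $2p_1$. ∎

To obtain the ticket for a destination, store with every label the event and the station $u$ that produced it. Different legs of the ticket come from different events, so repeating these searches stays within the same time bound.

For piecewise affine functions,Step 4 can also be carried out exactly by distance queries.

**Theorem 11.** If $P$ is admissible, increasing and piecewise affine, then $\mathrm{CT}^*(P)\preceq\mathrm{PD}$.

*Proof.* We run Algorithm 1 with $\varepsilon=0$. There are $O(\log(nU))$ bands. All labels are polynomially bounded in $nU$ and have a common denominator of size $O(U)$. We find the values $f(v)$ of an event by simultaneous binary search. Each round has to decide whether $f(v)\le\tau_v$, with its own threshold $\tau_v$ for each $v\in V'$.

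Let $L$ be the total edge length. Condition (5) remains valid with the unrounded function $R(\tau)=\max\{l\le L:P(l)\le\tau\}$. This function is piecewise affine with $O(1)$ pieces. Consider a piece on which $R(\tau)=A+B\tau$, where $B\ge0$. Sort $S$ by labels. The stations $u$ for which $\tau_v-D(u)$ lies in this piece and is at least $q$ form an interval $I_v$ of the sorted list. For them, (5) reads
$$\min_{u\in I_v}\big(B\,D(u)+d'(u,v)\big)\le A+B\tau_v. \tag{6}$$

Build a balanced binary tree over the sorted list. For each tree node, with set of leaves $J$, add a node $z_J$ to the subgraph induced by $V'$. Join $z_J$ to every $u\in J$ by an edge of length $\Lambda+B\,D(u)$, where $\Lambda$ is an integer larger than $L+B\max_{u\in S}D(u)$. The resulting graph is connected. It has $O(|V'|)$ nodes and $O(|V'|\log n)$ new edges.

A path from $z_J$ to $v$ through another new node has length at least $3\Lambda$. Hence the distance from $z_J$ to $v$ is $\Lambda+\min_{u\in J}(B\,D(u)+d'(u,v))$ if this minimum is finite, and at least $3\Lambda$ otherwise. Each $I_v$ is a union of $O(\log n)$ sets $J$. After scaling the lengths to integers, $O(\log n)$ calls to PD therefore decide (6) for all $v$. By Lemma 9, the calls have $\tilde O(n)$ nodes and $\tilde O(m)$ edges in total. ∎

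**Corollary 12.** For $P$ as in Theorem 11, the problem $\mathrm{CT}^*(P)$ can be solved in time $\tilde O(n^{3/2})$ on planar PTNs.

*Proof.* We use the distance labels of [GPPR04]. Decompose the subgraph induced by $V'$ recursively by planar separators [LT79], and run Dijkstra's algorithm from each separator node within its subgraph. In time $\tilde O(|V'|^{3/2})$, every station obtains $O(|V'|^{1/2})$ *hubs* with their distances. The value $d'(u,v)$ is the minimum, over the common hubs of $u$ and $v$, of the sum of the two stored distances.

At each hub, sort its stations from $S$ by label. Store the sums of $B\,D(u)$ and the distance from $u$ to the hub in a range minimum structure. Then (6) takes one range query per hub of $v$. Lemma 9 gives the total time. ∎

## 5 Distance Tariffs without the No-stopover Property

Throughout this section, $P$ is admissible and increasing. A pair $(a,b)$ is a *violation* if $P(a)+P(b)<P(a+b)$.

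### 5.1 Critical Lines

We first describe a configuration of four or five stations that makes the problem hard on general networks.

**Definition 13.** A length is *rising* if it lies in a nonconstant piece of $P$. A rational length $b$ is a *bend* if one of the following holds:

- $b$ lies inside a piece and $P''(b)\neq0$;
- $b$ is a breakpoint at which $P$ jumps or the right derivative exceeds the left derivative.

We will use the following observation.

> (O) If $P$ is not concave in any neighborhood of $b$, then $b$ is a bend, or $P$ is continuous at $b$ and there are bends arbitrarily close to $b$.

Indeed, if neither alternative holds, then $P$ is continuous at $b$ and affine on both sides, and its slope does not increase at $b$.

**Definition 14.** Consider a line with consecutive edge lengths $(a,b_1,b_2)$ or $(a,b_1,b_2,c)$, and let $b=b_1+b_2$. A *split* divides the journey from end to end into legs at some set of inner stations. The *main split* has leg lengths $(a,b)$ or $(a,b,c)$, respectively. The line is *rigid* if the main split is strictly cheaper than every other split. It is *critical* if, in addition, $b$ is a bend and the outer lengths ($a$, and $c$ if present) are rising.

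All prices are lower semicontinuous in the edge lengths. So rigidity survives every sufficiently small perturbation along which the price of the main split is continuous.

**Example 15.** Combine the affine tariff $1+l$ with a short-distance ticket that costs $5$ and is valid up to length $10$. Then $P(l)=5$ for $4\le l\le10$, and $P(l)=1+l$ otherwise. On the line $(2,9,1,2)$, the main split costs $3+5+3=11$. The other seven splits cost $12,13,15,16,16,16$ and $17$. Since $P$ jumps at $10$, the line is critical.

The next lemma shows that a bend lets a single leg compare two indices, one chosen at each of its ends.

**Lemma 16.** Let $b$ be a bend. There is a $\kappa>0$ with the following property. Let $\omega>0$ be a sufficiently small rational, $n\ge1$, $h=\omega/n$ and $0<\sigma\le h^3$. Then one can compute multiples $\xi_i,\eta_i$ of $h$ and rationals $\gamma_i,\gamma_i'$ for $i=1,\dots,n$, all of absolute value $O(\omega)$, such that the increasing functions
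$$\Phi_{ij}(t)=\gamma_i+\gamma'_j+P(b+\xi_i+\eta_j+t)-P(b)$$
satisfy
$$\Phi_{ii}(0)=0,\qquad \Phi_{ii}(\sigma)\ge\Delta,\qquad \Phi_{ij}(-h^3)\ge\Delta\quad(i\ne j)$$
with $\Delta=\kappa\sigma$. If $P$ jumps at $b$, the same holds with $\Delta=\kappa h$.

*Proof.* Suppose first that $b$ lies inside a piece and $P''(b)<0$. As $P$ is increasing, $P'$ lies between two positive constants near $b$. Put $\xi_i=\eta_i=ih$ and $\gamma_i=\gamma_i'=\frac12(P(b)-P(b+2ih))$. Then
$$\Phi_{ij}(0)=P(b+(i+j)h)-\tfrac12P(b+2ih)-\tfrac12P(b+2jh).$$
This is zero for $i=j$. For $i\ne j$, it is at least a constant times $h^2$ by strong concavity. The bounds on $P'$ give the claim.

In all other cases, there are a rational $\lambda>0$ and a $\kappa'>0$ such that
$$\psi(\rho):=P(b+\rho)-P(b)-\lambda\rho\ge\kappa'\rho^2$$
for small $|\rho|$. Inside a piece, take $\lambda=P'(b)$, which is positive because $P''(b)>0$ and $P$ is increasing. At a breakpoint, take $\lambda$ slightly above the left derivative.

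Put $\xi_i=ih$, $\eta_j=-jh$, $\gamma_i=-\lambda ih$ and $\gamma'_j=\lambda jh$. Then
$$\Phi_{ij}(t)=\psi((i-j)h+t)+\lambda t.$$
Hence $\Phi_{ii}(0)=0$ and $\Phi_{ii}(\sigma)\ge\lambda\sigma$. For $i\ne j$, we get $\Phi_{ij}(-h^3)\ge\kappa'h^2/4-\lambda h^3$, which suffices.

If $P$ jumps at $b$, then $\psi(\rho)$ is at least a constant for small $\rho>0$, and at least a constant times $|\rho|$ for small $\rho<0$. This gives the stronger bound. ∎

**Theorem 17.** If $P$ has a critical line with three edges, then $\mathrm{PD}\preceq\mathrm{CT}^*(P)$. If $P$ has a critical line with four edges, then $\mathrm{MinPD}\preceq\mathrm{CT}(P)$.

*Proof.* We begin with four edges. Decrease $a$ and $c$ slightly so that they are rational points inside pieces with $P'(a),P'(c)>0$. Move the middle station slightly so that $b_1$ and $b_2$ are rational. The line stays critical. Let $B$ be the price of its main split. Choose $\mu\in(0,p_0]$ such that every other split costs at least $B+\mu$.

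*Construction.* Let $\Gamma$ be a graph with $n$ nodes, integer lengths in $[1,U]$ and pairs $(s_i,s_i')$. Let thresholds $\theta_i\in\{0,\dots,nU\}$ be given. Apply Lemma 16 with a small constant $\omega$ and $\sigma=h^3/(nU)$. By bisection, find $a_i=a+O(\omega)$ and $c_j=c+O(\omega)$ with
$$|P(a_i)-P(a)-\gamma_i|\le\Delta/8,\qquad |P(c_j)-P(c)-\gamma'_j|\le\Delta/8.$$

The PTN consists of $\Gamma$, with all lengths multiplied by $\sigma$, and of new stations $x,u_1,\dots,u_n,v_1,\dots,v_n,y$. The new edges are as follows.

| Edge | $\{x,u_i\}$ | $\{u_i,s_i\}$ | $\{s'_j,v_j\}$ | $\{v_j,y\}$ |
|---|---|---|---|---|
| Length | $a_i$ | $b_1+\xi_i$ | $b_2+\eta_j-\sigma\theta_j$ | $c_j$ |

The PTN has $O(n)$ stations and $O(m)$ edges. Its lengths can be chosen with a common denominator polynomial in $nU$.

Assign the levels $0,1,2,3,4$ to $x$, the $u_i$, the nodes of $\Gamma$, the $v_j$ and $y$, respectively. An edge between consecutive levels differs in length from the corresponding edge of the line by $O(\omega)$. Distances within the scaled copy of $\Gamma$ are at most $h^3$. A path that descends a level therefore makes a detour of constant length. For small $\omega$, this gives $d(x,u_i)=a_i$, $d(v_j,y)=c_j$ and
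$$d(u_i,v_j)=b+\xi_i+\eta_j+t_{ij},\qquad t_{ij}:=\sigma\big(d_\Gamma(s_i,s'_j)-\theta_j\big)\in[-h^3,h^3].$$

*Only the main split is competitive.* Consider any sequence of legs from $x$ to $y$. Call a leg a *record* if it ends on a higher level than all earlier stations of the sequence. The levels reached by the records define a split of the line. Each record is at least as long as the corresponding leg of this split, up to $O(\omega)$.

There are at most four records, and $P$ is increasing and left-continuous. For small $\omega$, the records together thus cost at least the price of this split minus $\mu/2$. Every other leg costs at least $p_0\ge\mu$. Consequently, the sequence costs at least $B+\mu/2$ unless it has the form $(x,u_i,v_j,y)$.

*Reading off the distances.* The sequence $(x,u_i,v_j,y)$ costs $B+\Phi_{ij}(t_{ij})$, up to an error of at most $\Delta/4$. By Lemma 16, we have $\Phi_{ij}(t_{ij})\le0$ if $i=j$ and $d_\Gamma(s_j,s_j')\le\theta_j$. In all other cases, $\Phi_{ij}(t_{ij})\ge\Delta$. For small $\omega$, we conclude that
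$$\begin{aligned}C(x,y)&\le B+\Delta/4&&\text{if } d_\Gamma(s_j,s'_j)\le\theta_j\text{ for some }j,\\ C(x,y)&\ge B+3\Delta/4&&\text{otherwise.}\end{aligned}\tag{7}$$
Binary search on a common threshold solves MinPD with $O(\log(nU))$ calls.

For a line with three edges, omit $y$ and its edges. By the same argument, a sequence of legs from $x$ to $v_j$ costs at least $B+\mu/2$ unless it has the form $(x,u_i,v_j)$. Such a sequence costs $B-\gamma_j'+\Phi_{ij}(t_{ij})$, up to $\Delta/8$. As $\gamma_j'=O(\omega)$, we obtain for every $j$ that
$$C(x,v_j)\le B-\gamma'_j+\Delta/2\quad\Longleftrightarrow\quad d_\Gamma(s_j,s_j')\le\theta_j.$$
Simultaneous binary search on all thresholds solves PD. ∎

**Corollary 18.** Let $P$ be the function of Example 15. Under the $k$-cycle hypothesis, no algorithm approximates $C(x,y)$ within a factor $1+\varepsilon$ in time $\tilde O(m/\varepsilon^{1-\delta})$, for any fixed $\delta\in(0,1)$.

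*Proof.* Since $P$ jumps at the bend, (7) holds with $\Delta=\Theta(1/n)$. An approximation with $\varepsilon=\Delta/(8B)$ separates the two cases. This would solve MinPD in time $\tilde O(mn^{1-\delta})$, contradicting Lemma 5. ∎

### 5.2 One Origin and All Destinations

A violation need not involve a bend. We show that it can be moved to one, provided that one of its lengths is rising.

**Lemma 19.** If $P$ has a violation $(a,b)$ in which $a$ is rising, then $P$ has a critical line with three edges.

*Proof.* Call a violation *active* if its first length is rising. It suffices to find an active violation $(a,b)$ in which $b$ is a bend. To see this, consider the line $(a,b-\delta,\delta)$. The single ticket costs more than the main split. The other two splits have a leg of length $\delta$. By left-continuity, they cost at least $P(a)+P(b)+p_0-o(1)$ as $\delta\to0$. So the line is critical for small $\delta$.

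Assume that no active violation has a bend as its second length. We first derive two facts about every active violation $(a,b)$.

*(i) $P$ is concave near $b$.* Otherwise, by (O), $P$ is continuous at $b$ and there are bends $b'$ arbitrarily close to $b$. By lower semicontinuity at $a+b$, the pair $(a,b')$ is then an active violation, a contradiction.

*(ii) $b$ is rising.* Otherwise let $b^*=\max\{l:P(l)=P(b)\}$. This maximum exists because $P(a+b)>P(b)$ and $P$ is left-continuous. The pair $(a,b^*)$ is an active violation, and $P$ is constant just left of $b^*$. By (i) and monotonicity, $P$ is also constant just right of $b^*$. This contradicts the choice of $b^*$.

Now fix an active violation $(a,b)$. Put $s=a+b$ and $\varphi(t)=P(t)+P(s-t)$. Let $X$ be the set of all $t\in(0,s)$ for which $(t,s-t)$ is an active violation. By (ii), $X$ is invariant under $t\mapsto s-t$. By (i), $\varphi$ is therefore continuous and concave near every point of $X$. If $t\in X$, all slightly smaller lengths are rising and hence lie in $X$. Together with the symmetry, this shows that $X$ is open.

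Let $(t_1,t_2)$ be the component of $X$ that contains $a$. The function $\varphi$ is concave on it, so its limit at one of the two ends is at most $\varphi(a)<P(s)$. After reflecting if necessary, we may assume that this end is $t_2$.

We have $t_2<s$, because $\varphi(t)\to P(s)+p_0$ as $t\to s$. Lower semicontinuity gives $\varphi(t_2)<P(s)$. Moreover, $t_2$ is rising because the lengths just below it are. Thus $t_2\in X$, which is impossible for an end of a component of an open set. ∎

**Theorem 20.** Let $P$ be admissible and increasing.

- If no violation contains a rising length, then $\mathrm{CT}^*(P)$ can be solved in time $\tilde O(m)$.
- Otherwise, $\mathrm{PD}\preceq\mathrm{CT}^*(P)$. If $P$ is also piecewise affine, the two problems are equivalent.

*Proof.* The second part follows from Lemma 19 and Theorems 17 and 11.

For the first part, take a cheapest sequence of legs from $x$ to $v$ with as few legs as possible. Any two consecutive leg lengths form a violation, since the legs could otherwise be merged. So either there is only one leg, or all leg lengths lie in constant pieces. Define
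$$P^\circ(l)=\min\{P(l'):l'\ge l,\ l'\text{ lies in a constant piece}\},$$
with $\min\emptyset=\infty$. This function is increasing, is at least $P$, and equals $P$ on the constant pieces. Hence $C(x,v)$ is the minimum of $P(d(x,v))$ and the cheapest price under $P^\circ$. The finite values of $P^\circ$ are finitely many fixed rationals. After scaling them to integers, the second part of Theorem 10 applies. ∎

We can now state the classification in terms of the two properties, each understood to hold on all PTNs.

**Corollary 21.** Let $P$ be any admissible piecewise affine function without constant pieces, not necessarily increasing.

1. If the no-elongation and the no-stopover property hold, then one shortest path computation solves $\mathrm{CT}^*(P)$.
2. If the no-elongation property holds and the no-stopover property fails, then $\mathrm{CT}^*(P)$ is equivalent to PD. It can be solved in time $\tilde O(mn)$. Under the $k$-cycle hypothesis, it cannot be solved in time $\tilde O(m^{2-\delta})$ for any $\delta>0$.
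3. If the no-elongation property fails, then $\mathrm{CT}(P)$ is NP-hard.

*Proof.* The first part is from [SU22, Section 3]. In the second part, every length is rising, so Theorem 20 and Lemma 5 apply. In the third part, $P$ has a sharp dip, so Theorem 7 applies. ∎

### 5.3 One Origin and One Destination

For a single destination, we can search from both ends. This makes some tariffs easier.

**Example 22.** Let $P(l)=4+l$ for $l\le1$ and $P(l)=11$ otherwise. The violation $(1,1)$ contains a rising length, so $\mathrm{CT}^*(P)$ is equivalent to PD. However, three legs always cost more than a single ticket. Two shortest path computations, one from $x$ and one from $y$, therefore solve $\mathrm{CT}(P)$.

In the rest of this section, we put $P(0)=0$, which keeps $P$ lower semicontinuous. For functions without affine pieces, lines with five stations decide the complexity. Constant pieces count as affine here.

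**Theorem 23.** Let $P$ be admissible and increasing, with no affine piece. If there is a rigid line with four edges, then $\mathrm{MinPD}\preceq\mathrm{CT}(P)$. Otherwise, three shortest path computations solve $\mathrm{CT}(P)$.

*Proof.* Every length is rising. In a rigid line, we can decrease $b_2$ slightly so that $b$ becomes a bend. Then Theorem 17 applies.

Suppose that there is no rigid line with four edges. We claim that every path has a cheapest split in which all legs except the first and the last are single edges.

Regard the path as a line with length vector $\ell$. Let $\ell'$ range over a small open box of vectors slightly below $\ell$ in every coordinate. On this box, the price of each split is a polynomial in $\ell'$.

Different splits give different polynomials. To see this, take a station at which only one of the two splits divides the journey. Consider the mixed partial derivative with respect to the two adjacent edge lengths. It vanishes for that split. For the other split, it is $P''$ evaluated at a leg length, which does not vanish identically.

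Hence one fixed split is the unique cheapest split along some sequence $\ell'\to\ell$. By left-continuity, it is also cheapest for $\ell$. Suppose that one of its inner legs had two or more edges. For such an $\ell'$, this leg, one station inside it and the two neighboring legs would form a rigid line with four edges. This proves the claim.

Let $d_P$ be the distance for the edge weights $P(l(e))$. By the claim,
$$C(x,y)=\min_{u,v\in V}\Big(P(d(x,u))+d_P(u,v)+P(d(v,y))\Big).$$
Two shortest path computations give the outer terms. A third one, with initial labels $P(d(x,u))$, gives the minimum. ∎

The following sufficient condition allows affine pieces. A *partition* of a length $s$ writes it as a sum of positive parts, and its price is the sum of the prices of the parts.

**Theorem 24.** Let $P$ be admissible and increasing, with no constant piece. Suppose that some length has a partition that is cheaper than all its partitions into one or two parts. Then $\mathrm{MinPD}\preceq\mathrm{CT}(P)$.

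*Proof.* Cheapest partitions exist, since $p_0>0$ bounds their number of parts and $P$ is lower semicontinuous. Take a cheapest partition of the given length with as few parts as possible, and let $s$ be the sum of three of its parts. Then $s$ has a cheapest partition with three parts, but none with fewer.

The cheapest triples for $s$ form a compact set. Choose one that maximizes $a^2+b^2+c^2$, and let $c$ be its largest part. If $P$ were concave near both $a$ and $b$, then $P(a+t)+P(b-t)$ would be concave with a local minimum at $t=0$. It would thus be locally constant, and we could increase the sum of squares. So we may assume that $P$ is not concave near $b$.

For small $\delta>0$, the line $(a,b-\delta,\delta,c)$ is rigid, for the following reasons.

- Splits with one or two legs are not cheapest, by the choice of $s$.
- The split $(a,b-\delta,c+\delta)$ has a larger sum of squares, so it is not cheapest either.
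- The two remaining splits have a leg of length $\delta$. As $\delta\to0$, they exceed the optimum by at least $p_0-o(1)$.

By (O), $b$ is a bend or can be moved to a nearby bend without destroying rigidity. All lengths are rising, so the line is critical and Theorem 17 applies. ∎

## 6 Conclusion

The no-stopover and no-elongation properties were introduced to make fares consistent. We have shown that they are also computational boundaries. For admissible piecewise affine distance tariffs without constant pieces, losing the first makes the prices from one origin as hard as $n$ pair distances. Losing the second makes even one price NP-hard. If the tariff is increasing, passengers can still get within a factor $1+\varepsilon$ of the best price in near-linear time, so the hardness does not protect an operator from ticket splitting.

The classification for a single destination remains incomplete when the price function has affine pieces. Theorems 17 and 24 give sufficient conditions for hardness, and Example 22 shows that the boundary differs from that for all destinations. It is also open whether the exponent $3/2$ for planar networks can be lowered.
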